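# Polyhedral Abstraction by Image Equations: A Short Proof of the Conservation Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the conservation theorems of Amat, Berthomieu and Dal Zilio, which transfer verification problems between two $E$-equivalent Petri nets. We restate $E$-equivalence as a pair of equations between sets of markings, together with a condition on the initial markings. Conservation of reachability then follows, in both directions at once, by one substitution. Conservation of invariants follows by negation, provided that the formula is transformed with a universal quantifier. The original statement for invariants uses an existential quantifier. We show that one of its implications is false, and determine exactly when it holds for all formulas.

The same equations give short proofs of the laws for chaining, synchronous composition and relabeling, the first two under disjointness conditions on variable names. Nets may be unbounded and may have weighted arcs.

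## 1. Introduction

The state space of a Petri net is often too large to explore. One remedy, going back to Berthelot [4], is to simplify the net before analysing it. In the *polyhedral abstraction* of Amat, Berthomieu and Dal Zilio [1], a net $N_1$ is replaced by a net $N_2$ and a system $E$ of linear constraints linking their markings. The correctness of this replacement is expressed by a relation $N_1 \vartriangleright_E N_2$, called $E$-equivalence.

The main results of [1] are its two *conservation theorems*. They associate with a property $F$ of $N_1$ a property of $N_2$, its $E$-transform. The first says that $F$ is invariant exactly when its transform is. The second says the same about reachability. Three composition laws complete the framework and allow equivalences to be built from local rules.

Earlier proofs of these results [1, 3] follow individual markings and firing sequences from one net to the other. We calculate with sets instead. For each observation sequence, the set of markings reached in either net is the image, under $E$, of the set reached in the other. Each theorem then becomes an elementary property of images.

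One statement has to be corrected. The invariant theorem is false as printed in [1], so it cannot be proved in that form. We prove its valid implication, and we prove the full equivalence for the universal transform. The latter is the version later stated by Amat, Dal Zilio and Le Botlan [2, Corollary 2.7]. The reachability theorem is proved exactly as stated in [1].

**Outline and contributions.** Section 2 fixes notation. Section 3 establishes the image equations (Lemma 3.2) and derives the composition laws. Section 4 proves the main theorem (Theorem 4.2), using only Lemma 3.2, and then settles the printed statement about invariants. Section 5 compares our proofs with earlier ones. No proof relies on an external result.

## 2. Petri nets and linear formulas

All variables range over $\mathbb N$, and places are used as variables. A *valuation* assigns a value to every variable.

### 2.1. Behaviour and observations

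A *net* $N$ consists of finite sets $P$ of places and $T$ of transitions, functions $\mathrm{Pre},\mathrm{Post}:T\to\mathbb N^P$, an initial marking $m_0\in\mathbb N^P$, and a labeling $l:T\to\Sigma\cup\{\tau\}$. The silent label $\tau$ belongs to no alphabet.

A transition $t$ can fire at a marking $m\geq \mathrm{Pre}(t)$, and leads to $m-\mathrm{Pre}(t)+\mathrm{Post}(t)$. The *observation* of a firing sequence is its word of labels with $\tau$ erased.

For $\sigma\in\Sigma^*$, let $R_N(\sigma)$ be the set, possibly empty, of markings reached from $m_0$ by firing sequences with observation $\sigma$. The set of reachable markings is
$$R_N=\bigcup_{\sigma\in\Sigma^*}R_N(\sigma).$$
For a net $N_i$ we write $P_i$, $m_i$, $R_i(\sigma)$ and $R_i$ for its places, its initial marking and these sets.

### 2.2. Properties

A *property* of $N$ is a formula $F$ of linear arithmetic whose free variables are places of $N$. We write $F(m)$ when it holds at the marking $m$. The formulas of [1] may contain auxiliary variables, which are read existentially. We bind these explicitly, so that $\neg F$ always defines the complement of $F$.

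**Definition 2.1.** A property $F$ is *reachable* in $N$ if it holds at some marking of $R_N$. It is an *invariant* of $N$ if it holds at every marking of $R_N$.

## 3. $E$-equivalence and image equations

We recall the equivalence of [1], restate it as two equations, and use these to prove the composition laws.

### 3.1. Partners and $E$-equivalence

Let $N_1,N_2$ be nets over the same alphabet $\Sigma$, possibly with common places. Let $E$ be a system of linear constraints, with set of variables $\mathit{fv}(E)$. Its variables outside $P_1\cup P_2$ are called *fresh*.

Markings $x\in\mathbb N^{P_1}$ and $y\in\mathbb N^{P_2}$ are *partners*, written $x\equiv_E y$, if some valuation satisfying $E$ extends both. In particular, partners agree on common places. This is the relation written $x\uplus y\models E$ in [1].

**Definition 3.1 ($E$-equivalence [1, Definition 3.2]).** We write $N_1\vartriangleright_E N_2$ when:

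- **(A1)** $m_1\equiv_E m_2$;
- **(A2)** for every $\sigma\in\Sigma^*$, each marking in $R_1(\sigma)$ has a partner and all its partners lie in $R_2(\sigma)$; and the same holds with the two nets exchanged.

### 3.2. The image equations

For $A\subseteq\mathbb N^{P_1}$ and $B\subseteq\mathbb N^{P_2}$, define the images
$$E[A]=\{y\mid \exists x\in A.\ x\equiv_E y\},\qquad E^{-1}[B]=\{x\mid \exists y\in B.\ x\equiv_E y\}.$$
Both operations commute with arbitrary unions.

**Lemma 3.2 (Image equations).** *Condition (A2) holds if and only if, for all $\sigma\in\Sigma^*$,*
$$R_1(\sigma)=E^{-1}[R_2(\sigma)]\qquad\text{and}\qquad R_2(\sigma)=E[R_1(\sigma)].\tag{1}$$

*Proof.* Under (A2), every marking in $R_1(\sigma)$ has a partner in $R_2(\sigma)$, and every partner of a marking in $R_2(\sigma)$ lies in $R_1(\sigma)$. This is the first equation. Exchanging the nets gives the second.

Conversely, the first equation gives each marking in $R_1(\sigma)$ a partner, and the second puts all its partners in $R_2(\sigma)$. Exchanging the nets gives the rest of (A2). ∎

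### 3.3. Composition laws

We now prove Theorems 3.5, 3.7 and 3.8 of [1]. They express that images respect composition of relations, Cartesian products and unions, respectively. This subsection is not needed for Section 4.

#### 3.3.1. Chaining

Given $N_1\vartriangleright_E N_2$ and $N_2\vartriangleright_{E'}N_3$, put
$$V=P_1\cup P_2\cup\mathit{fv}(E),\qquad V'=P_2\cup P_3\cup\mathit{fv}(E').$$
The two statements are *compatible* if $V\cap V'=P_2$. The condition in [1] is that $P_1\cap P_3\subseteq P_2$ and that the two sets of fresh variables are disjoint. It coincides with ours once fresh variables are renamed away from the places of all three nets. Such a renaming is allowed in [1], and is needed to avoid variable capture in $E\wedge E'$.

**Theorem 3.3.** *If $N_1\vartriangleright_E N_2$ and $N_2\vartriangleright_{E'}N_3$ are compatible, then $N_1\vartriangleright_{E\wedge E'}N_3$.*

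*Proof.* Since $V\cap V'=P_2$, a solution of $E\wedge E'$ on $V\cup V'$ is the same thing as a solution of $E$ on $V$ and a solution of $E'$ on $V'$ that agree on $P_2$. Hence
$$x\equiv_{E\wedge E'}z\iff\exists y\in\mathbb N^{P_2}.\ x\equiv_E y\ \wedge\ y\equiv_{E'}z.$$
This gives (A1), with $y=m_2$. It also gives (1) for $E\wedge E'$, because $E'[E[R_1(\sigma)]]=R_3(\sigma)$ and $E^{-1}[E'^{-1}[R_3(\sigma)]]=R_1(\sigma)$. ∎

#### 3.3.2. Synchronous composition

Let $N$ and $M$ have disjoint sets of places and alphabets $\Sigma$ and $\Gamma$. Their product $N\|M$ has alphabet $\Sigma\cup\Gamma$. Its markings are pairs of markings, and it starts from the pair of initial markings. A transition of either net can fire alone, keeping its label, if that label is outside the other net's alphabet. Two transitions with the same label, one from each net, can fire together under that label.

Write $\sigma|_\Sigma$ for the word obtained from $\sigma$ by erasing the letters outside $\Sigma$.

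**Lemma 3.4.** *For all $\sigma\in(\Sigma\cup\Gamma)^*$, we have $R_{N\|M}(\sigma)=R_N(\sigma|_\Sigma)\times R_M(\sigma|_\Gamma)$.*

*Proof.* In any net, $R(\epsilon)$ is the closure of $\{m_0\}$ under silent firings, and $R(\sigma a)$ is the silent closure of the set of $a$-successors of $R(\sigma)$.

In $N\|M$, both operations act on a set $A\times B$ factor by factor. Silent closure closes each factor, since silent transitions can fire alone and a joint silent firing amounts to two separate ones. Taking $a$-successors advances the factors whose alphabet contains $a$ and leaves any other factor unchanged. The claim follows by induction on $\sigma$, an unchanged factor being already closed. ∎

**Theorem 3.5.** *If $N_1\vartriangleright_E N_2$ and no place of $M$ belongs to $P_1\cup P_2\cup\mathit{fv}(E)$, then $N_1\|M\vartriangleright_E N_2\|M$.*

*Proof.* The places of $M$ are common to both products and do not occur in $E$. So $(x,u)$ and $(y,v)$ are partners exactly when $x\equiv_E y$ and $u=v$. This gives (A1). It also shows that the image of $A\times C$ is $E[A]\times C$, and that the inverse image of $B\times C$ is $E^{-1}[B]\times C$. By Lemma 3.4, we obtain (1) for the products by taking $A=R_1(\sigma|_\Sigma)$, $B=R_2(\sigma|_\Sigma)$ and $C=R_M(\sigma|_\Gamma)$. ∎

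#### 3.3.3. Relabeling

For a map $h:\Sigma\to\Sigma'\cup\{\tau\}$, let $N[h]$ be the net $N$ with each visible label $a$ replaced by $h(a)$. This covers both renaming and hiding. We extend $h$ to words, erasing $\tau$.

**Theorem 3.6.** *If $N_1\vartriangleright_E N_2$, then $N_1[h]\vartriangleright_E N_2[h]$.*

*Proof.* Condition (A1) is unchanged. We have $R_{N_i[h]}(\sigma')=\bigcup_{h(\sigma)=\sigma'}R_i(\sigma)$, and the equations (1) pass to unions. ∎

## 4. Conservation of reachability and invariants

We now transfer properties from $N_1$ to $N_2$.

### 4.1. The conservation theorem

Let $\tilde E(x,y)$ be the formula defining $x\equiv_E y$. It is obtained from $E$ by substituting the entries of $x$ and $y$ for the places, equating the two entries for each common place, and binding the fresh variables existentially.

**Definition 4.1 (Transforms).** For a property $F$ of $N_1$, define two properties of $N_2$:
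$$F^\exists(y)\ \triangleq\ \exists x.\ \tilde E(x,y)\wedge F(x),\qquad F^\forall(y)\ \triangleq\ \forall x.\ \tilde E(x,y)\Rightarrow F(x).$$

The first is the $E$-transform of [1]. The second is its dual, $\neg\big((\neg F)^\exists\big)$.

**Theorem 4.2 (Conservation).** *Let $N_1\vartriangleright_E N_2$ and let $F$ be a property of $N_1$.*

1. *$F$ is reachable in $N_1$ if and only if $F^\exists$ is reachable in $N_2$.*
2. *$F$ is an invariant of $N_1$ if and only if $F^\forall$ is an invariant of $N_2$.*

*Proof.* Taking the union over $\sigma$ of the first equation in (1) gives
$$R_1=E^{-1}[R_2].\tag{2}$$
Substituting for $R_1$,
$$\exists x\in R_1.\ F(x)\iff\exists y\in R_2.\ \underbrace{\exists x.\ x\equiv_E y\ \wedge\ F(x)}_{F^\exists(y)}.$$
This is part 1. For part 2, apply it to $\neg F$ and negate both sides. ∎

The proof uses only (2), and no weaker hypothesis would suffice. Indeed, part 1 for the property "the marking equals $x$" says that $x\in R_1$ if and only if $x\in E^{-1}[R_2]$.

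### 4.2. Invariants and the existential transform

The theorem "Invariant conservation" of [1, Sect. 4] asserts part 2 with $F^\exists$ in place of $F^\forall$. This assertion is false.

**Example 4.3.** Let $N_1$ have two places $p,q$, initial marking $(1,0)$, and a single silent transition that moves a token from $p$ to $q$. Let $N_2$ have one place $s$, holding one token, and no transitions. Let $E$ be $s=p+q$.

We have $R_1(\epsilon)=\{(1,0),(0,1)\}$ and $R_2(\epsilon)=\{1\}$, and all other sets $R_i(\sigma)$ are empty. So (A1) and (1) hold, and $N_1\vartriangleright_E N_2$.

The property $F\triangleq(q=0)$ is not an invariant of $N_1$. Yet $F^\exists$ holds at every marking $s$ of $N_2$, as witnessed by $(p,q)=(s,0)$.

In this example both $F$ and $F^\exists$ define downward-closed sets. The monotonicity assumptions of the theorem "PDR with $E$-transform" [1, Sect. 5], whose proof uses the printed statement, therefore do not avoid the problem. The example also applies to clause (INV) of [3, Corollary 3.1.1]. These remarks concern the statements, and we make no claim about the associated tools.

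The next result determines how much of the printed statement is true.

**Proposition 4.4.** *Let $N_1\vartriangleright_E N_2$.*

1. *If $F$ is an invariant of $N_1$, then $F^\exists$ is an invariant of $N_2$.*
2. *The converse holds for all properties $F$ if and only if every $x\in R_1$ is the only partner of some $y\in R_2$.*

*Proof.* Every $y\in R_2$ has a partner in $R_1$, which gives part 1.

For part 2, suppose that the condition holds and that $F^\exists$ is invariant. Given $x\in R_1$, choose $y\in R_2$ whose only partner is $x$. Then $F^\exists(y)$ forces $F(x)$.

Now suppose that the converse holds for all properties. Let $x\in R_1$, and let $F$ be the quantifier-free property "the marking differs from $x$". It is not an invariant of $N_1$, so $F^\exists$ fails at some $y\in R_2$. This $y$ has a partner, and it has none other than $x$. ∎

## 5. Related work and conclusion

### 5.1. Related work

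The equivalence, the $E$-transform, the reachability theorem and the composition laws are due to Amat, Berthomieu and Dal Zilio [1]. The correct statement for invariants appears in [2, Corollary 2.7], where it is also obtained by negation.

The closest precedent for our method is the work of Berthomieu, Le Botlan and Dal Zilio on counting markings. Equation (2), written with liftings and projections, is their definition of a *net-abstraction* for unlabeled nets [5, Definition 5.1]. They also compose such equations along sequences of reductions. Lemma 3.2 adds that imposing this equation in both directions, one observation at a time, is exactly condition (A2).

The facts about images that we use are classical. The step in Theorem 4.2 is the conjugacy of image and inverse image, in the sense of Jónsson and Tarski [7]. The use of relational images and their duals to transfer properties is familiar from Loiseaux et al. [8]. Lemma 3.4 is a version, with markings, of the description of parallel composition by trace projections found in Hoare [6].

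### 5.2. Comparison of the proofs

The proof of conservation in [1] rests on two facts about partners, recorded there as Lemmas 3.3 and 3.4. It then gives a satisfiability argument for one implication of each theorem and omits the converses. The shortest later proof that we know is in [3, Sect. 3]. It introduces an implication between formulas modulo $E$, proves a witness theorem for it, and applies that theorem in both directions. One must also check that a formula and its projection imply each other in this sense.

We extract the same two facts from (A2), but keep them together as one equality. A single substitution then proves both implications, with no auxiliary relation between formulas. The unlabeled equivalence of [3, Definition 2.1] also implies (2), so the same argument covers that setting. The earlier proofs of this theorem are already elementary, and the saving in length is accordingly modest.

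The saving is larger for synchronous composition. The proof in [1] defines projections and a recursive merge of firing sequences, imports a lemma about them, and reconstructs a sequence with the required observation. Here all of this is replaced by the product formula of Lemma 3.4.

### 5.3. Conclusion

The image equations account for both the conservation theorems and the composition laws. They also explain the choice of quantifier. The set $R_1$ is the union of the sets of partners of the markings in $R_2$. A reachable property must hold somewhere in one of these sets, whereas an invariant must hold everywhere in each of them.
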